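# A short convergence proof for two-level ℓ₁ soft thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-level soft thresholding is an algorithm for least squares with a non-convex penalty, which gives weight $\rho$ to the $K$ components of largest magnitude and weight one to the others. The main theorem of Huang, Liu, Shi, Van Huffel and Suykens states that the algorithm converges to a local optimum if the sampling matrix has spectral norm less than one. We give a short, self-contained proof under the same assumption, for every $0\le\rho\le1$, every starting point and every tie-breaking rule. Each step selects one of finitely many quadratic polynomials, and completing the square in these polynomials shows that the steps decay geometrically. The proof needs no prior bound on the iterates, no subdifferential calculus and no general Kurdyka–Łojasiewicz theorem.

**Keywords:** Compressed sensing; Non-convex penalty; Thresholding algorithm; Linear convergence

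## 1. Introduction

In compressed sensing, a sparse signal $x\in\mathbb R^n$ is estimated from measurements $b\approx\Phi x$, where $\Phi\in\mathbb R^{m\times n}$. A standard method applies iterative soft thresholding [1] to least squares with an $\ell_1$ penalty. To obtain sparser estimates, Huang et al. [2] introduced the two-level $\ell_1$-norm

$$L^{\rho,K}_{\rm 2level}(x)=\rho\sum_{i\in I(x)}|x(i)|+\sum_{i\notin I(x)}|x(i)|,$$

where $0\le\rho\le1$ and $I(x)$ indexes $K$ components of largest absolute value. For $\tau>0$, the regularization problem is

$$\min_x\ F(x):=\|\Phi x-b\|^2+2\tau L^{\rho,K}_{\rm 2level}(x).\tag{1}$$

Throughout, $\|\cdot\|$ is the Euclidean norm and $\|\Phi\|_2$ is the spectral norm.

Theorem 3 of [2] states that the associated thresholding algorithm converges to a local optimum of (1) when $\|\Phi\|_2<1$. The difficulty is that the shrinkage operator can increase distances, so the convergence argument of [1] does not apply. The proof in [2] identifies the proximal step by a four-case comparison and deduces that $F$ is non-increasing. It then invokes a separate theorem on fixed points, which examines the ties among components. However, the algorithm need not reach a fixed point in finitely many steps, and monotonicity of $F$ alone does not make the iterates converge. For general convergence theory, [2] refers to [3].

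The closest subsequent work is by Huang, Shi and Yan [4], who treat several weight levels. They give a cleaner derivation of the proximal step, and their convergence analysis studies how this step orders the components.

The shortest complete route that we know from the literature combines the proximal formula with three results. Bounded proximal gradient sequences for semi-algebraic problems converge, by the Kurdyka–Łojasiewicz (KL) inequality [3]. Their limits are directionally stationary [5]. Directionally stationary points of (1) are local optima [6]. For bounded sequences, the calculus of KL exponents in [7], which draws on error bounds, also yields a linear rate. Another approach, through unions of averaged operators, gives local convergence near strong fixed points [8]. Boundedness is immediate for $\rho>0$. It needs a further argument for $\rho=0$, a value also considered in [2].

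In this paper, the convergence theory is replaced by one identity for quadratic polynomials. At each step, the weights and signs define a quadratic whose value at the new iterate equals $F$, and whose gradient there is at most twice the step length. Any quadratic that occurs infinitely often must have $\lim_l F(x_l)$ as its critical value. This gives geometric decay directly. We never need to find an accumulation point, show that the support settles, or examine ties.

The ingredients have earlier sources. The surrogate function comes from [1], and we minimize it as in [4, Lemma 3]. Local optimality is checked on the active convex pieces, as in [4, Lemma 2] and [6,8]. The gradient inequality for quadratics is classical, and its use for linear convergence goes back to Polyak [9]; see also [3,10]. Reduction to finitely many pieces appears in [7], and sign patterns are used for ordinary soft thresholding in [11]. Our contribution is the short proof obtained by applying that inequality to the recurring, unconstrained quadratics. None of the cited results is assumed.

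Section 2 gives a condition for local optimality, and Section 3 proves the convergence theorem. Section 4 contains three examples, and Section 5 concludes.

## 2. Two-level ℓ₁ regularization

### 2.1. Convex pieces

Fix $\tau>0$, $0\le\rho\le1$ and $K\in\{0,\dots,n\}$. Let $W$ be the finite set of vectors in $\mathbb R^n$ that equal $\rho\tau$ on some set of $K$ indices and $\tau$ elsewhere. A weighted sum of the $|x(i)|$ is smallest when the small weights go to the largest terms. Hence

$$F(x)=\min_{w\in W}F_w(x),\qquad F_w(x):=\|\Phi x-b\|^2+2\sum_{i=1}^n w(i)|x(i)|.\tag{2}$$

Each $F_w$ is convex, continuous and non-negative. In particular, $F$ is continuous and non-negative.

### 2.2. Local optimality condition

The representation (2) gives a sufficient condition that does not refer to the order of the components.

**Theorem 1.** *If $F(x^*)\le F(x)+\|x-x^*\|^2$ for all $x\in\mathbb R^n$, then $x^*$ is a local optimum of (1).*

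**Proof.** Since $W$ is finite, it suffices to show, for each $w\in W$, that $F_w\ge F(x^*)$ near $x^*$. If $F_w(x^*)>F(x^*)$, this follows from continuity. Otherwise $F_w(x^*)=F(x^*)$. Then for any $h\in\mathbb R^n$ and $0<t\le1$, the hypothesis and convexity give

$$F(x^*)\le F_w(x^*+th)+t^2\|h\|^2\le(1-t)F(x^*)+tF_w(x^*+h)+t^2\|h\|^2 .$$

Thus $F(x^*)\le F_w(x^*+h)+t\|h\|^2$, and we let $t\to0$. □

## 3. Convergence of the thresholding algorithm

Write $t_+=\max\{t,0\}$ and $\operatorname{sgn}(0)=0$. In our notation, the method of [2] is as follows.

**Algorithm 1.** Two-level soft thresholding.

Choose $x_0\in\mathbb R^n$. For $l=0,1,2,\dots$:

- Set $y_l:=x_l+\Phi^T(b-\Phi x_l)$.
- Choose $K$ indices with the largest values of $|y_l(i)|$, breaking ties arbitrarily. Set $w_l(i):=\rho\tau$ on these indices and $w_l(i):=\tau$ elsewhere.
- Set $x_{l+1}(i):=\operatorname{sgn}(y_l(i))\,\big(|y_l(i)|-w_l(i)\big)_+$ for all $i$.

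Algorithm 3 of [2] starts at $x_0=\Phi^Tb$, uses a particular tie rule, and stops if $x_{l+1}=x_l$. A stopped run extends to an eventually constant run of Algorithm 1 by repeating its last step, so it is covered as well.

The proof uses one fact about quadratics.

**Lemma 1.** *Let $q$ be a polynomial of degree at most two on $\mathbb R^n$. Suppose that $q(z_k)\to v$ and $\nabla q(z_k)\to0$ along some sequence $(z_k)$. Then there is a constant $C_q>0$ such that*

$$q(z)-v\le C_q\|\nabla q(z)\|^2\qquad\text{for all }z\in\mathbb R^n.$$

**Proof.** In suitable orthonormal coordinates, $q(z)=c+\sum_i\big(\lambda_i z(i)^2+\beta_i z(i)\big)$. If $\lambda_i=0$, then $\beta_i=\partial_iq(z_k)\to0$, so $\beta_i=0$. Completing the remaining squares gives

$$q(z)=c'+\sum_{i:\,\lambda_i\ne0}\frac{(\partial_i q(z))^2}{4\lambda_i}$$

for a constant $c'$. Evaluating along $(z_k)$ shows that $c'=v$, and the inequality follows. □

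We now prove Theorem 3 of [2], together with a rate.

**Theorem 2.** *Let $\tau>0$, $0\le\rho\le1$ and $\|\Phi\|_2<1$. Every sequence $(x_l)$ generated by Algorithm 1 converges to a local optimum $x^*$ of (1). Moreover, $\|x_l-x^*\|=O(\theta^l)$ for some $\theta\in(0,1)$, where the constants may depend on the sequence.*

**Proof.** Put

$$M=\mathbf I-\Phi^T\Phi,\qquad D(h)=h^TMh,\qquad \delta=1-\|\Phi\|_2^2>0,\qquad d_l=x_{l+1}-x_l.$$

The eigenvalues of $M$ lie in $[\delta,1]$, and $y_l=Mx_l+\Phi^Tb$.

*Descent.* Expanding the squares gives

$$F_w(x)+D(x-x_l)=\|b\|^2+D(x_l)+\sum_{i=1}^n\Big(x(i)^2-2x(i)y_l(i)+2w(i)|x(i)|\Big).$$

For fixed $w$, the $i$th summand is minimized by soft thresholding $y_l(i)$ at level $w(i)$, and its minimum is $-(|y_l(i)|-w(i))_+^2$. Lowering $w(i)$ from $\tau$ to $\rho\tau$ lowers this minimum by

$$2\int_{\rho\tau}^{\tau}\big(|y_l(i)|-s\big)_+\,ds,$$

which is non-decreasing in $|y_l(i)|$. Therefore $(x_{l+1},w_l)$ minimizes $F_w(x)+D(x-x_l)$ jointly over $\mathbb R^n\times W$. By (2), it follows that $F_{w_l}(x_{l+1})=F(x_{l+1})$ and

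$$F(x_{l+1})+D(d_l)\le F(x)+D(x-x_l)\qquad\text{for all }x.\tag{3}$$

Taking $x=x_l$ shows that $F(x_l)$ is non-increasing, with some limit $v\ge0$, and that $e_l:=F(x_l)-v\ge0$ satisfies

$$\delta\|d_l\|^2\le e_l-e_{l+1}.\tag{4}$$

In particular, $d_l\to0$.

*Convergence.* Let $P_l$ be the coordinate projection onto the support of $x_{l+1}$, and put $a_l(i)=w_l(i)\operatorname{sgn}(x_{l+1}(i))$. The thresholding step then reads $x_{l+1}=P_ly_l-a_l$. Define

$$q_l(z)=\|\Phi P_lz-b\|^2+2a_l^Tz,\qquad z\in\mathbb R^n .$$

Since $P_lx_{l+1}=x_{l+1}$ and $\Phi^T(\Phi x_{l+1}-b)=x_{l+1}-y_{l+1}$, we have

$$\begin{aligned}
q_l(x_{l+1})&=F_{w_l}(x_{l+1})=v+e_{l+1},\\
\tfrac12\nabla q_l(x_{l+1})&=P_l(x_{l+1}-y_{l+1})+a_l=P_l(y_l-y_{l+1})=-P_lMd_l .
\end{aligned}$$

Thus $q_l(x_{l+1})\to v$ and $\|\nabla q_l(x_{l+1})\|\le2\|d_l\|\to0$.

The polynomial $q_l$ is determined by $w_l$ and the signs of $x_{l+1}$, so it ranges over a finite set. Hence, for all large $l$, it is one of the polynomials that occur infinitely often. Apply Lemma 1 to each of these, using the points $x_{l+1}$ at the steps where it occurs, and let $C$ be four times the largest of the resulting constants. For all large $l$, we obtain from (4)

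$$e_{l+1}\le C\|d_l\|^2\le\frac C\delta\,(e_l-e_{l+1}).$$

This says that $e_{l+1}\le\theta^2e_l$, where $\theta=\sqrt{C/(C+\delta)}<1$. By (4) again, $\|d_l\|\le\sqrt{e_l/\delta}=O(\theta^l)$. Summing the steps shows that $x_l$ converges to a point $x^*$, with $\|x_l-x^*\|=O(\theta^l)$.

*Local optimality.* Letting $l\to\infty$ in (3) gives

$$F(x^*)\le F(x)+D(x-x^*)\le F(x)+\|x-x^*\|^2\qquad\text{for all }x.$$

By Theorem 1, $x^*$ is a local optimum of (1). □

## 4. Examples

The following examples illustrate the scope of Theorem 2. They are not used in its proof.

### 4.1. A run that never stops

Take $m=n=K=1$, $\Phi=1/2$, $b=1$, $\tau=1$ and $\rho=1/4$. From $x_0=\Phi^Tb=1/2$, the iteration is $x_{l+1}=\frac34x_l+\frac14$, so

$$x_l=1-\tfrac12\big(\tfrac34\big)^l.$$

Thus a convergence proof has to treat infinite runs, and in general the convergence is no faster than linear.

### 4.2. Unbounded level sets

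Let $\rho=0$, and suppose that $\Phi u=0$ for some $u\ne0$ with at most $K$ non-zero components. Then $F(tu)=\|b\|^2$ for every real $t$, so $F$ is not coercive. Theorem 2 covers this case because the sequence in Lemma 1 is not required to be bounded.

### 4.3. The norm condition

Take $\Phi=\mathbf I_{2\times2}$, $b=[2,\,2]^T$, $K=1$, $\tau=1$ and $\rho=1/2$. Then $y_l=b$ for every $l$, and the two possible outputs of a step are $[3/2,\,1]^T$ and $[1,\,3/2]^T$. The tie rule of [2] prefers an output different from the current point, so the iterates alternate forever. Hence $\|\Phi\|_2<1$ cannot be weakened to $\|\Phi\|_2\le1$.

## 5. Conclusion and further study

For $\|\Phi\|_2<1$ and $0\le\rho\le1$, we have proved by elementary means that two-level soft thresholding converges linearly to a local optimum. The surrogate inequality (3) gives both the descent and the optimality of the limit. Completing the square in finitely many quadratics gives the existence of that limit.

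The proof does not estimate how long the non-recurring quadratics persist. Bounding this time under suitable assumptions on $\Phi$ would be a step toward explicit iteration counts.
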